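\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Sinf}{\mathbf{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qel}{\mathcal{Q}_{\mathrm{ell}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{sym}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Information cohomology of log-concave laws:
a sharp logarithmic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Information cohomology of log-concave laws}
\institute{}
\maketitle

\begin{abstract}
Vigneaux characterized the combinations of differential entropy and dimension
by the chain rule, on a conjectural class of laws that contains all gaussian
mixtures. No class has the required properties. We determine how much of his
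conclusion survives without mixtures, for classes of log-concave laws that
contain the gaussians and are stable under affine maps and conditioning.
Suppose that a functional obeys the chain rule, transforms under affine maps
like a multiple of the entropy, and is Lipschitz at the gaussian among
standardized laws on the line. Then, in dimension $n$, it lies within
$O(\log n)$ of a combination of entropy and dimension. The order $\log n$ is
attained on elliptical laws, even by a strongly subadditive functional. For
affine-invariant functionals we obtain matching bounds for every concave
modulus of continuity. On the class of all log-concave laws, the
characterization is exact for continuous isometry-invariant functionals.
\end{abstract}

\section{Introduction}

The information cohomology of Baudot and Bennequin \cite{BB} turns the chain
rule into a cocycle equation. For finite observables, under a nondegeneracy
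condition, its measurable solutions are the multiples of Shannon entropy
\cite{BB,V20}; see \cite{LKS} for recent work on this case. For vector-valued
observables, Vigneaux treated gaussian laws in \cite{V19}. He deduced in
\cite{V21} that a continuous $1$-cocycle has the form $c_1S+c_2\dim$, where $S$
is the differential entropy. That deduction presupposes a class of laws which
contains all gaussian mixtures and on which $S$ is continuous in total
variation. These two requirements exclude each other
(Proposition~\ref{prop:void}).

We keep the continuity of $S$, give up the mixtures, and ask how much of the
theorem remains. Log-concave laws satisfy all the other requirements of
\cite{V21}. We consider any class of them that contains the gaussians and is
stable under affine maps and conditioning, in a space of dimension at least
two, and we admit every linear map as an observable.

The answer depends on the class. If it is stable under forming independent
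pairs, the characterization holds under a mild regularity assumption
(Theorem~\ref{thm:pairs} and Corollary~\ref{cor:all}). On elliptical laws, in
contrast, \emph{every} continuous affine-invariant function of a
one-dimensional law extends to a continuous cocycle, and this total freedom
characterizes ellipticity (Theorem~\ref{thm:ell}).

Our main result, Theorem~\ref{thm:main}, measures the worst case. If a cocycle
has modulus of continuity $\omega$ at the one-dimensional gaussian, then on
$n$-dimensional laws it deviates from the predicted form by at most
\[
\omega(K)+\omega(K/2)+\dots+\omega(K/n),
\]
where $K$ is an absolute constant. For every concave $\omega$, an example
attains this bound up to an absolute factor. The optimal error is therefore of
order $\log n$ for Lipschitz cocycles, and $n^{1-\alpha}$ for H\"older cocycles
of exponent $\alpha<1$. Adding Shannon's inequalities to the axioms does not
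remove the logarithm. We construct a strongly subadditive ``entropy'' of
elliptical laws that obeys the chain rule, equals $S$ on gaussians, and exceeds
$S$ by $\frac14\log n+O(1)$ on the uniform law of an $n$-dimensional ball.

Where \cite{V21} approximates a law by a mixture of gaussians, we take it apart
along almost gaussian marginals. These exist by Klartag's central limit theorem
\cite{K07}. We need that theorem at the rate $1/n$, which we derive from the
thin-shell bounds of Klartag and Lehec \cite{KL} by expanding in two
independent copies. This method is that of Bobkov, Chistyakov and G\"otze
\cite{BCG}, who obtained the rate $(\log n)/n$ in Kolmogorov distance under a
Poincar\'e inequality. The proof of Theorem~\ref{thm:pairs} adapts the doubling
argument of Lieb \cite{Lieb} and Geng and Nair \cite{GN}.

\section{Some known results about cocycles and log-concave laws}

We recall the definitions of \cite{V21} in the case used here. Let $E$ be a
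Euclidean space of dimension $N\geq2$. The observables form the poset $\Sinf$
of all linear subspaces of $E$, with $X\to Y$ when $X\subset Y$, and
$X\wedge Y=X\cap Y$. The observable $X$ takes values in $E_X=X^\perp$, and
$\pi^X$ is the orthogonal projection onto $E_X$. For $n\le N$ we identify
$\Rr^n$ with a subspace of $E$.

Each law $\rho$ has a density with respect to the Lebesgue measure of an affine
subspace, called its \emph{carrier}. We write $\dim\rho$ for the dimension of
the carrier and $S(\rho)$ for the entropy of that density; both vanish on point
masses. A functor $\Q$ of laws is \emph{adapted} if it is stable under
conditioning, for almost every value of the conditioning observable. A
\emph{$1$-cocycle}, or simply cocycle, is a family of measurable functions
$\Psi_X:\Q(X)\to\Rr$ such that
\begin{equation}\label{eq:cocycle}
\Psi_{X_1\wedge X_2}(\pi^{X_1\wedge X_2}_*\rho)
=\Psi_{X_1}(\pi^{X_1}_*\rho)
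+\int\Psi_{X_2}\big(\pi^{X_2}_*(\rho|_{X_1=x})\big)\dd\pi^{X_1}_*\rho(x)
\end{equation}
whenever $X\to X_1$, $X\to X_2$ and $\rho\in\Q(X)$, with an absolutely
convergent integral. There are no nonzero coboundaries in degree one, so
cocycles and cohomology classes are the same thing. We call a functional
\emph{continuous} if it is continuous in total variation among laws with a
common carrier.

A law is \emph{log-concave} if its density on its carrier is. A law on $\Rr^n$
is \emph{isotropic} if it has mean zero and identity covariance. The letter $C$
denotes absolute constants, which may change from line to line. We use the
following facts.
\begin{enumerate}
\item[(L1)] Products, affine images and conditionals under affine maps of
log-concave laws are log-concave \cite{Pre}.
\item[(L2)] For each $d$ there are $A_d,B_d>0$ such that every isotropic
log-concave density on $\Rr^d$ is at most $B_de^{-A_d|x|}$ \cite{KS}.
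\item[(L3)] If log-concave densities $f_j$ on $\Rr^d$ converge weakly to a
density $f$, then $f$ has a log-concave version, $f_j\to f$ almost everywhere,
and $\int e^{\varepsilon|x|}|f_j-f|\to0$ for some $\varepsilon>0$ \cite{CS}.
\item[(L4)] For each $q\ge2$ there is $C_q$ such that
$\norm{P}_{L^q(\rho)}\le C_q\norm{P}_{L^2(\rho)}$ for all log-concave $\rho$
and all polynomials $P$ of degree at most two, in any dimension \cite{CW}.
\item[(L5)] Every isotropic log-concave $\rho$ on $\Rr^n$ satisfies \cite{KL}
\[
\int(|x|^2-n)^2\dd\rho\le Cn,\qquad
\sum_{i=1}^n\norm{x_i}_{H^{-1}(\rho)}^2\le Cn .
\]
Here $\norm{x_i}_{H^{-1}(\rho)}$ is the supremum of $\int x_ig\dd\rho$ over
smooth $g\in L^2(\rho)$ with $\int|\nabla g|^2\dd\rho\le1$.
\end{enumerate}

\section{A log-concave model}

\subsection{Probability laws}

Problem~1 of \cite{V21} asks for the functors $\Q$ with four properties:
(Q1)~$\Q$ is adapted; (Q2)~$S$ is finite on $\Q$; (Q3)~$S$ is continuous on
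$\Q$; (Q4)~$\Q$ contains the finite gaussian mixtures on every admissible
carrier.

\begin{proposition}\label{prop:void}
If some carrier has dimension $d\ge1$, then (Q3) and (Q4) are incompatible.
\end{proposition}
\begin{proof}
Let $G$ and $G_j$ be gaussians on that carrier, with covariances $I$ and
$e^{2j^2}I$. The mixture $(1-1/j)G+G_j/j$ tends to $G$ in total variation. By
concavity, its entropy is at least $S(G)+dj$. \qed
\end{proof}

\begin{definition}
A \emph{log-concave class} is a set $\Q$ of log-concave laws on $E$ that
contains the gaussians and is stable under affine images and under conditioning
by affine maps. We let $\Q(X)$ consist of its members concentrated on $E_X$.
\end{definition}

Every such class satisfies (Q1)--(Q3). Indeed, (L2) gives (Q2). If
$\rho_j\to\rho$ on a common carrier, then means and covariances converge by
(L3). So (L2) provides a common exponential bound for the densities, and
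$S(\rho_j)\to S(\rho)$ by dominated convergence.

By (L1), the set of all log-concave laws is a class. A law is \emph{elliptical}
if it is an affine image of an orthogonally invariant law \cite{CHS}. In
suitable affine coordinates on its carrier, its density is then a function of
$|x|$. The restriction of such a density to an affine subspace is radial about
the point nearest to the origin. Hence the elliptical log-concave laws form a
second class, $\Qel$.

Let $\Lc$ be the set of isotropic log-concave laws on $\Rr$, let $\Ls$ be the
subset of symmetric ones, and let $\gamma$ be the standard gaussian. By (L2)
and (L3), $\Lc$ is weakly compact. Moreover, weak convergence in $\Lc$ is
equivalent to convergence in total variation, with or without the weight
$1+t^2$. For $\nu\in\Lc$ we set
\[
\Delta(\nu)=\int(1+t^2)\dd|\nu-\gamma|(t),\qquad\text{so that}\qquad
\norm{\nu-\gamma}_{TV}\le\Delta(\nu)\le4 .
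\]

\subsection{Probabilistic functionals, weights, and moduli}

\begin{proposition}\label{prop:inv}
The cocycles on a log-concave class $\Q$ are the restrictions to the sets
$\Q(X)$ of the measurable functions $\Psi:\Q\to\Rr$ such that, for every
$\rho\in\Q$ and every affine map $T$,
\begin{enumerate}
\item[(i)] $\Psi(T_*\rho)=\Psi(\rho)$ if $T$ is injective on the carrier of
$\rho$;
\item[(ii)] $\Psi(\rho)=\Psi(T_*\rho)+\int\Psi(\rho|_{T=t})\dd T_*\rho(t)$.
\end{enumerate}
A cocycle vanishes on point masses and is determined by its restriction $\psi$
to one-dimensional laws.
\end{proposition}
\begin{proof}
Let $(\Psi_X)$ be a cocycle. Taking $X_1=X_2=X$ in \eqref{eq:cocycle} shows
that it vanishes on point masses. Let $E_Y\ne E_{Y'}$ be lines and let
$T:E_Y\to E_{Y'}$ be an affine bijection. A law $\nu\in\Q(Y)$ lifts to a law
$\rho$ on the graph of $T$ in $E_{Y\wedge Y'}\cong E_Y\times E_{Y'}$. Applying
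\eqref{eq:cocycle} in both orders gives
$\Psi_Y(\nu)=\Psi_{Y\wedge Y'}(\rho)=\Psi_{Y'}(T_*\nu)$. Composing two such
maps covers the case $Y=Y'$. Thus all these $\Psi_Y$ are given by a single
affine-invariant function $\psi$.

Let $\rho\in\Q(X)$, and let $\xi$ be a nonconstant affine function on its
carrier. Up to an affine bijection of the target, $\xi$ is the projection onto
a line $E_Y\subset E_X$. Equation \eqref{eq:cocycle} with $X_1=Y$ and $X_2=X$
reads
\begin{equation}\label{eq:step}
\Psi_X(\rho)=\psi(\xi_*\rho)+\int\Psi_X(\rho|_{\xi=t})\dd\xi_*\rho(t).
\end{equation}
By induction on $\dim\rho$, the value $\Psi_X(\rho)$ is determined by $\psi$,
does not depend on $X$, and satisfies (i). For (ii), use (i) and
\eqref{eq:cocycle}, with $X=X_2=\{0\}$ and $X_1$ the kernel of the linear part
of $T$.

Conversely, apply (ii) to the law $\pi_*^{X_1\wedge X_2}\rho$ and the map
$\pi^{X_1}$. The projection $\pi^{X_2}$ is injective on each fiber of
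$\pi^{X_1}$ in $E_{X_1\wedge X_2}$, so (i) yields \eqref{eq:cocycle}. \qed
\end{proof}

The entropy does not satisfy (i). With the reference measures fixed by the
metric, it satisfies \eqref{eq:cocycle} only up to the logarithm of a Jacobian.
We account for this dependence on the reference measure as follows.

\begin{definition}
A functional $\Phi$ is a \emph{cocycle of weight $c_1$} if $\Phi-c_1S$ is a
cocycle.
\end{definition}

By Proposition~\ref{prop:inv}, this amounts to two familiar rules. The first is
the change of variables $\Phi(T_*\rho)=\Phi(\rho)+c_1\log|\det T|$, for affine
bijections between carriers. The second is the \emph{orthogonal chain rule},
that is, (ii) for the orthogonal projections of the carrier onto its affine
subspaces. Ordinary cocycles are those of weight zero.

A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$
that tends to $0$ at $0$. We say that $\Phi$ \emph{has modulus $\omega$} if
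\[
|\Phi(\nu)-\Phi(\gamma)|\le\omega(\Delta(\nu))\qquad
\text{for all }\nu\in\Lc\cap\Q .
\]
The same bound with $\norm{\nu-\gamma}_{TV}$ in place of $\Delta(\nu)$ implies
this one. A functional has some modulus exactly when its restriction to
$\Lc\cap\Q$ is bounded and is continuous at $\gamma$. By compactness, this
holds for every continuous functional on $\Qel$ or on all log-concave laws.

The entropy has a linear modulus:
\begin{equation}\label{eq:Slip}
0\le S(\gamma)-S(\nu)\le C\Delta(\nu)\qquad(\nu\in\Lc).
\end{equation}
To see this, let $f$ and $g$ be the densities of $\nu$ and $\gamma$. Their
second moments agree, so the difference equals $\int(f\log(f/g)-f+g)$. The
integrand is nonnegative. It is at most $g-f$ where $f\le g$. Elsewhere it is
at most $(f-g)\log(f/g)\le C(1+t^2)(f-g)$, by (L2).

\section{Computation and size of $1$-cocycles}

\subsection{A formula for elliptical laws}

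Let $\psi:\Lc\to\Rr$ be continuous and invariant under the reflection
$t\mapsto-t$. By standardization it extends to a bounded affine-invariant
function of one-dimensional log-concave laws, which is continuous by (L3). If
$\psi$ is the restriction of a cocycle $\Psi$, iterating \eqref{eq:step} gives
\begin{equation}\label{eq:flag}
\Psi(\rho)=\sum_{k=1}^n\Ee_\rho\,
\psi\big(\law(\xi_k\mid\xi_1,\dots,\xi_{k-1})\big)
\end{equation}
for every system $\xi_1,\dots,\xi_n$ of affine coordinates on the carrier of
$\rho$. The question is whether the right-hand side depends on the coordinates.

\begin{theorem}\label{thm:ell}
For a log-concave class $\Q$, the following are equivalent:
\begin{enumerate}
\item[(a)] every continuous reflection-invariant $\psi:\Lc\to\Rr$ agrees on
$\Lc\cap\Q$ with a cocycle;
\item[(b)] every member of $\Q$ of dimension at least two is elliptical.
\end{enumerate}
Moreover, restriction is an isomorphism from the continuous cocycles on $\Qel$
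onto the infinite-dimensional space of continuous functions on $\Ls$.
\end{theorem}
\begin{proof}
Assume (b). We show that the sum in \eqref{eq:flag} is independent of the
coordinates. This is clear for $n\le1$. For $n\ge2$, choose an origin and a
metric on the carrier for which $\rho$ is orthogonally invariant. Replacing
$\xi_k$ by a nonzero multiple of itself plus an affine function of
$\xi_1,\dots,\xi_{k-1}$ changes no term. By the Gram--Schmidt process we may
thus assume the coordinates centered and orthonormal. Any two such systems have
the same joint law, which proves the claim.

So \eqref{eq:flag} defines a bounded functional satisfying (i). Given an affine
map $T$, choose coordinates whose first members are pulled back from
coordinates on the image of the carrier. The corresponding terms add up to
$\Psi(T_*\rho)$. By Fubini's theorem, the others add up to the integral in
(ii).

For continuity, let $\rho_j\to\rho$ on a common carrier. The densities of
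$(\xi_1,\dots,\xi_k)$ converge in $L^1$. Every subsequence therefore has a
further subsequence along which the conditional laws of $\xi_k$ converge in
total variation, for $\rho$-almost every value of $(\xi_1,\dots,\xi_{k-1})$.
The law of the latter vector also converges in total variation, and $\psi$ is
bounded and continuous. Hence each term of \eqref{eq:flag} converges. A law can
be put in isotropic position by an affine map that depends measurably on its
mean and covariance, so $\Psi$ is also measurable. This proves (a).

The same construction gives the last assertion. On $\Qel$ it uses only the
values of $\psi$ on $\Ls$, and restriction is injective by
Proposition~\ref{prop:inv}.

Now assume (a), and let $\rho\in\Q$ be isotropic on $\Rr^n$ with $n\geq2$. The
sum in \eqref{eq:flag} equals $\int\psi\dd m_\xi$, where $m_\xi$ is a positive
measure of mass $n$ on the compact metric space $\Lc/\pm$. This measure has an
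atom of mass at least one at the standardized law of $\xi_1$. By (a), $m_\xi$
does not depend on the coordinates. Hence the law $\rho_\theta$ of
$\ip{x}{\theta}$ takes at most $2n$ values as $\theta$ ranges over the unit
sphere. Since $\theta\mapsto\rho_\theta$ is weakly continuous and the sphere is
connected, it is constant. The characteristic function of $\rho$ is therefore
radial. \qed
\end{proof}

\begin{remark}
These examples also live on the mixed structure of \cite{V21}. Take there the
laws $\rho\otimes p$, with $\rho\in\Qel$ and $p$ any discrete law, and set
$\Psi(\rho\otimes p)=\Psi(\rho)$. Properties (Q1)--(Q3) hold, and $\Psi$ is a
bounded continuous cocycle.
\end{remark}

Let $U_n$ be the uniform law on the unit ball of $\Rr^n$. Its first marginal
$\beta_n$ has density proportional to $(1-t^2)^{(n-1)/2}$ on $[-1,1]$. Sections
of a ball are balls, so \eqref{eq:flag} becomes
\begin{equation}\label{eq:ball}
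\Psi(U_n)=\sum_{k=1}^n\psi(\beta_k).
\end{equation}
For a law $\nu$ with carrier $\Rr$, let $\tau(\nu)$ be its total variation
distance to the set of nondegenerate gaussians. The order $1/k$ for the
gaussian approximation of $\beta_k$ is classical \cite{DF}. We need a lower
bound valid against all gaussians at once.

\begin{lemma}\label{lem:ball}
For all $k\ge1$, $\tau(\beta_k)\ge1/(Ck)$.
\end{lemma}
\begin{proof}
Weak limits of gaussians are gaussian, so $\tau(\beta_k)>0$, and it suffices to
treat large $k$. Rescale $\beta_k$ to the density
$f_k(t)\propto(1-t^2/k)_+^{(k-1)/2}$. It tends to the density of $\gamma$,
locally uniformly and in $L^1$. Choose gaussian densities $g_k$ with
$\norm{f_k-g_k}_1\le4\tau(\beta_k)$. Their means tend to $0$ and their
variances to $1$. So $f_k,g_k\ge1/5$ on $[-1,1]$ for large $k$.

The power series of the logarithm gives $-(\log f_k)^{(4)}\ge6(k-1)/k^2$ on
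$[-1,1]$, whereas $(\log g_k)^{(4)}=0$. Fix a smooth $\chi\ge0$ of integral
one, supported in $(-1,1)$. Integrating by parts four times,
\[
\frac{6(k-1)}{k^2}\le\int\chi^{(4)}\,(\log g_k-\log f_k)
\le5\,\|\chi^{(4)}\|_\infty\norm{f_k-g_k}_1\le C\tau(\beta_k).
\]
\qed
\end{proof}

\subsection{Independent pairs}

An elliptical law with independent coordinates is gaussian. We now show that
admitting independent pairs removes all the freedom found above.

\begin{theorem}\label{thm:pairs}
Let $\Q$ be a log-concave class that contains $\nu\otimes\nu$ for every
$\nu\in\Lc\cap\Q$. Every cocycle $\Phi$ of weight $c_1$ that has a modulus
equals $c_1S+c_2\dim$ for some $c_2\in\Rr$.
\end{theorem}
\begin{proof}
Let $\psi$ be the restriction of $\Psi=\Phi-c_1S$ to one-dimensional laws. It
has a modulus by \eqref{eq:Slip}, so $m=\sup\psi$ is finite. For
$\nu\in\Lc\cap\Q$, let $D\nu$ be the law of $(x_1+x_2)/\sqrt2$ under
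$\nu\otimes\nu$. Apply \eqref{eq:step} first with $x_1$ and then with this sum:
\[
2\psi(\nu)=\Psi(\nu\otimes\nu)\le\psi(D\nu)+m .
\]
It follows that $0\le m-\psi(D^j\nu)\le2^j(m-\psi(\nu))$. Choose $\nu_j$ with
$m-\psi(\nu_j)\le4^{-j}$. Third absolute moments are bounded on $\Lc$, so
Lyapunov's central limit theorem gives $D^j\nu_j\to\gamma$. Hence
$\psi(\gamma)=\sup\psi$. The same argument for $-\Psi$ gives
$\psi(\gamma)=\inf\psi$. Thus $\psi$ is a constant $c_2$, and \eqref{eq:step}
gives $\Psi=c_2\dim$. \qed
\end{proof}

On the largest class, the rule for changes of variables need not be assumed.

\begin{corollary}\label{cor:all}
Let $\Phi$ be a continuous functional on all log-concave laws on $E$. If it is
invariant under isometries and satisfies the orthogonal chain rule, then
$\Phi=c_1S+c_2\dim$ for some $c_1,c_2\in\Rr$.
\end{corollary}
\begin{proof}
Write $\Phi(\xi)$ for $\Phi(\law\xi)$. Let $\xi,\eta$ be independent real
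variables with log-concave densities. Let $e,e'\in\Rr^2$ be unit vectors at an
angle $\vartheta\in(0,\pi)$, and put $\lambda=1/\sin\vartheta$. Define a random
vector $\zeta$ by $\ip{\zeta}{e}=\xi$ and $\ip{\zeta}{e'}=\eta$. The chain
rules along $e$ and along $e'$ give
\[
\Phi(\xi)+\Phi(\lambda\eta)=\Phi(\zeta)=\Phi(\eta)+\Phi(\lambda\xi).
\]
So $L(\lambda)=\Phi(\lambda\xi)-\Phi(\xi)$ does not depend on $\xi$, for any
$\lambda\ge1$. The function $L$ is continuous and satisfies
$L(\lambda\lambda')=L(\lambda)+L(\lambda')$, hence $L=c_1\log$. Therefore
$\Phi-c_1S$ is affine-invariant on one-dimensional laws. By the chain rule it
vanishes on point masses and satisfies \eqref{eq:step}, and by compactness it
has a modulus. The proof of Theorem~\ref{thm:pairs} used nothing else. \qed
\end{proof}

\subsection{Almost gaussian marginals and main result}

Let $\sigma$ be the uniform probability on the unit sphere $\Sph^{n-1}$. As
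before, $\rho_\theta$ is the law of $\ip{x}{\theta}$ under $\rho$.

\begin{proposition}\label{prop:clt}
Every isotropic log-concave law $\rho$ on $\Rr^n$ satisfies
\[
\int\Delta(\rho_\theta)^2\dd\sigma(\theta)\le Cn^{-2}.
\]
\end{proposition}
\begin{proof}
Since $\Delta\le4$, we may assume $n\ge5$. Let $u$ be the density of
$\rho-\gamma^{\otimes n}$, and let $u_\theta(t)$ be its integral over the
hyperplane $\ip{x}{\theta}=t$. By the Cauchy--Schwarz inequality,
$\Delta(\rho_\theta)^2\le C\int(1+t^6)u_\theta(t)^2\dd t$. It suffices to bound
the average of the last integral, which is
\[
J=\int_{\Rr^n}\int_{\Sph^{n-1}}\int_{\theta^\perp}
(1+\ip{x}{\theta}^6)\,u(x)u(x+z)\dd z\dd\sigma(\theta)\dd x .
\]

\emph{Step 1: a kernel.} Polar coordinates and the symmetry of a uniform
orthonormal pair give, for Borel $H\ge0$,
\[
\int_{\Sph^{n-1}}\int_{\theta^\perp}H(\theta,z)\dd z\dd\sigma(\theta)
=\kappa_n\int_{\Rr^n}\int H(\theta,z)\dd\sigma_z(\theta)\frac{\dd z}{|z|}.
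\]
Here $\sigma_z$ is the uniform probability on $\Sph^{n-1}\cap z^\perp$, and
$\kappa_n=|\Sph^{n-2}|/|\Sph^{n-1}|\le\sqrt n$. For $y=x+z$, put
\begin{gather*}
a=\frac{|x|^2}n-1,\qquad b=\frac{|y|^2}n-1,\qquad p=\frac{\ip xy}n,\\
s=2+a+b-2p,\qquad q=\frac{(1+a)(1+b)-p^2}{s}.
\end{gather*}
Then $|z|^2=ns$. The projection of $x$ onto $z^\perp$ has squared length $nq$,
so $0\le q\le1+a$. A coordinate on $\Sph^{n-2}$ has sixth moment
$m_n=15/((n-1)(n+1)(n+3))\le15n^{-3}$. We obtain
\begin{equation}\label{eq:kernel}
J=\iint F_n\,u(x)u(y)\dd x\dd y,\qquad
F_n=\frac{\kappa_n}{\sqrt n}\cdot\frac{1+n^3m_nq^3}{\sqrt s}.
\end{equation}
Step 2 shows that this integral converges absolutely, which justifies the use
of the signed function $u$.

\emph{Step 2: moments.} Let $x,y$ be independent, each with law $\rho$ or
$\gamma^{\otimes n}$, and put $r=|a|+|b|+|p|$. By (L5), $\Ee a^2$ and $\Ee b^2$
are at most $C/n$, and isotropy gives $\Ee p^2=1/n$. So (L4) yields
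$\Ee r^8\le Cn^{-4}$ and $\Ee(1+a)^{12}\le C$.

The vector $(x-y)/\sqrt2$ is isotropic and log-concave. Take
$\ell=\lfloor n/5\rfloor$ disjoint blocks $v_1,\dots,v_\ell$ of five of its
coordinates. By (L2) with $d=5$, $\Ee|v_j|^{-4}\le C$. Since $n\le 9\ell$,
convexity gives $s^{-2}\le C\ell^{-1}\sum_j|v_j|^{-4}$, and so
$\Ee s^{-2}\le C$. As $F_n\le Cs^{-1/2}(1+(1+a)^3)$, the Cauchy--Schwarz
inequality gives $\Ee F_n^2\le C$.

\emph{Step 3: Taylor expansion.} Regard $F_n$ as a function of $(a,b,p)$, and
let $P_n$ be its Taylor polynomial of degree three at the origin. On
$\{r\le1/2\}$ we have $s\ge1$, so the derivatives of $F_n$ of order at most
four are bounded there, uniformly in $n$. Thus $P_n$ has bounded coefficients,
and $|F_n-P_n|\le Cr^4$ on that set. Outside it, $|P_n|\le Cr^4$ and
$F_n\le16r^4F_n$. In all cases $|F_n-P_n|\le Cr^4(1+F_n)$. By Step 2,
\[
\Ee|F_n-P_n|\le C(\Ee r^8)^{1/2}\big(\Ee(1+F_n)^2\big)^{1/2}\le Cn^{-2}
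\]
for each of the four choices of laws. So replacing $F_n$ by $P_n$ in
\eqref{eq:kernel} changes $J$ by at most $Cn^{-2}$.

\emph{Step 4: the monomials.} In terms of the tensors
$T_{i,l}=\int a^ix^{\otimes l}u(x)\dd x$,
\[
\iint a^ib^jp^l\,u(x)u(y)\dd x\dd y=n^{-l}\ip{T_{i,l}}{T_{j,l}}.
\]
The laws $\rho$ and $\gamma^{\otimes n}$ have the same moments up to order two,
so $T_{i,l}=0$ when $2i+l\le2$. For $i+j+l\le3$, only two terms remain:
$n^{-1}|T_{1,1}|^2$ and $n^{-3}|T_{0,3}|^2$. By symmetry, the gaussian
contributes nothing to either tensor. For the first term,
\[
|T_{1,1}|=\sup_{|v|=1}\int a\ip xv\dd\rho\le\norm{a}_{L^2(\rho)}\le Cn^{-1/2}.
\]
For the second, let $M_i=\int x_i\,xx^{\mathsf T}\dd\rho$ and
$g_i(x)=\ip{M_ix}{x}$. In the Hilbert--Schmidt norm, isotropy gives
$\int|\nabla g_i|^2\dd\rho=4|M_i|^2$. Therefore
\[
|M_i|^2=\int x_ig_i\dd\rho\le2\norm{x_i}_{H^{-1}(\rho)}|M_i| .
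\]
By (L5), $|T_{0,3}|^2=\sum_i|M_i|^2\le Cn$. Both terms are thus at most
$Cn^{-2}$. \qed
\end{proof}

We call $\Phi$ \emph{strongly subadditive} if
$\Phi(\xi,\eta,\zeta)+\Phi(\xi)\le\Phi(\xi,\eta)+\Phi(\xi,\zeta)$ whenever
$\xi,\eta,\zeta$ are disjoint blocks of coordinates of a law in $\Q$ with
carrier $\Rr^n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K\ge1$ such that the following statements hold
for all $N\ge2$ and $1\le n\le N$.
\begin{enumerate}
\item[(a)] Let $\Phi$ be a cocycle of weight $c_1$ and modulus $\omega$ on a
log-concave class $\Q$, and put $c_2=\Phi(\gamma)-c_1S(\gamma)$. Every
$\rho\in\Q$ of dimension $n$ satisfies
\[
|\Phi(\rho)-c_1S(\rho)-c_2n|\le
\sum_{k=1}^n\Big(\omega\Big(\frac Kk\Big)+\frac{K|c_1|}k\Big).
\]
\item[(b)] For every concave modulus $\omega$, there is a continuous cocycle
$\Psi$ on $\Qel$, of weight zero, that vanishes on all gaussians and satisfies
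\[
\Psi(U_n)\ge\sum_{k=1}^n\omega\Big(\frac1{Kk}\Big).
\]
It has modulus $\omega$. In fact,
$|\Psi(\nu)-\Psi(\nu')|\le\omega(\norm{\nu-\nu'}_{TV})$ for all
$\nu,\nu'\in\Qel$ with carrier $\Rr$.
\item[(c)] There is a continuous, strongly subadditive cocycle $\Phi$ on
$\Qel$, of weight one and modulus $t\mapsto Kt$, that equals $S$ on all
gaussians and satisfies
\[
\big|\Phi(U_n)-S(U_n)-\tfrac14\log n\big|\le K .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The functional $\Psi=\Phi-c_1S-c_2\dim$ is a cocycle. By \eqref{eq:Slip},
\[
|\Psi(\nu)|\le\omega(\Delta(\nu))+C|c_1|\Delta(\nu)\qquad(\nu\in\Lc\cap\Q).
\]
Let $e_n$ be the supremum of $|\Psi|$ over the $n$-dimensional members of $\Q$,
so that $e_0=0$. By affine invariance, it suffices to consider isotropic laws
$\rho$ on $\Rr^n$. Proposition~\ref{prop:clt} provides a direction $\theta$
with $\Delta(\rho_\theta)\le C/n$. Apply \eqref{eq:step} with
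$\xi=\ip{\cdot}{\theta}$. Almost all the conditional laws belong to $\Q$ and
have dimension $n-1$. Hence $e_n\le e_{n-1}+\omega(K/n)+K|c_1|/n$, and (a)
follows by induction.

(b) The function $\tau$ is affine-invariant and $1$-Lipschitz in total
variation. A concave modulus is subadditive, so $\psi=\omega\circ\tau$
satisfies the stated continuity bound. Theorem~\ref{thm:ell} extends $\psi$ to
a continuous cocycle on $\Qel$. Conditionals of gaussians are gaussian, so this
cocycle vanishes on gaussians by \eqref{eq:flag}. The lower bound follows from
\eqref{eq:ball} and Lemma~\ref{lem:ball}.

(c) Let $M(\nu)=\min_h\int|t-h|\dd\nu(t)$ be the mean absolute deviation, and
put
\[
\psi(\nu)=\log\big(\pi\sqrt e\,M(\nu)\big)-S(\nu).
\]
This function is affine-invariant, and $\psi(\gamma)=0$ because
$M(\gamma)=\sqrt{2/\pi}$. On the compact set $\Ls$, the function
$M(\nu)=\int|t|\dd\nu$ is continuous and positive, and
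$|M(\nu)-M(\gamma)|\le\Delta(\nu)$. Let $\Psi$ be the extension of $\psi$ given
by Theorem~\ref{thm:ell}. Then $\Phi=S+\Psi$ is continuous, has weight one and
a linear modulus, and equals $S$ on gaussians.

In orthonormal coordinates, \eqref{eq:flag} and the chain rule for $S$ give
\[
\Phi(\rho)=\sum_{k=1}^n\Ee_\rho
\log\big(\pi\sqrt e\,M(\xi_k\mid\xi_1,\dots,\xi_{k-1})\big),
\]
where $M$ is applied to the conditional law. Let
$\mathfrak A\subset\mathfrak B$ be $\sigma$-algebras and let $v$ be an
integrable variable. Taking for $h$ the median of $v$ given $\mathfrak A$ shows
that $\Ee[M(v\mid\mathfrak B)\mid\mathfrak A]\le M(v\mid\mathfrak A)$. By
Jensen's inequality, conditioning on more coordinates can therefore only
decrease a term of the sum. Comparing the terms that belong to the coordinates
of $\zeta$, we get
$\Phi(\xi,\eta,\zeta)-\Phi(\xi,\eta)\le\Phi(\xi,\zeta)-\Phi(\xi)$.

It remains to evaluate $\psi(\beta_k)$. Put $z=(k+1)/2$ and
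\[
B(z)=\int_{-1}^1(1-t^2)^{z-1}\dd t=\frac{\sqrt\pi\,\Gamma(z)}{\Gamma(z+1/2)}.
\]
Then $M(\beta_k)=1/(zB(z))$ and $S(\beta_k)=\log B(z)-(z-1)(\log B)'(z)$.
Stirling's expansions of $\log\Gamma$ and of its derivative give
\[
\log B(z)=\frac12\log\frac\pi z+\frac1{8z}+O(z^{-2}),\qquad
(\log B)'(z)=-\frac1{2z}-\frac1{8z^2}+O(z^{-3}).
\]
Consequently,
\begin{align*}
\log\big(\pi\sqrt e\,M(\beta_k)\big)
&=\frac12\log\frac{\pi e}z-\frac1{8z}+O(z^{-2}),\\
S(\beta_k)&=\frac12\log\frac{\pi e}z-\frac1{4z}+O(z^{-2}).
\end{align*}
So $\psi(\beta_k)=1/(4k)+O(k^{-2})$, and \eqref{eq:ball} completes the proof.
\qed
\end{proof}

Concavity gives $\omega(K/k)\le K^2\omega(1/(Kk))$. In weight zero, the bounds
(a) and (b) therefore agree up to an absolute factor. Other choices of $c_1$
and $c_2$ do not help, even if they depend on $n$. Some gaussian on $\Rr^n$ has
the same entropy as $U_n$, so any combination of entropy and dimension misses
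the cocycle in (b) by at least $\Psi(U_n)/2$ on one of these two laws.

\end{document}
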